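\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\sgn}{sign}
\let\phi\varphi

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
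\numberwithin{equation}{section}

\title{When does training teach a predictor its own loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic classifier estimates its own loss through the entropy of its prediction. Gollakota, Gopalan, Karan, Peale and Wieder showed that a separate loss-prediction head improves on this estimate only when the classifier violates a form of multicalibration. Can we choose a model and a training loss so that training to optimality always makes the second head redundant?

We determine when this is possible for binary labels and linear loss heads. Every sufficiently regular proper loss $\ell$ has a \emph{companion}: the proper loss whose curvature is the squared slope of the entropy of $\ell$. Minimizing the companion, over a model of the same size as the loss head, leaves that head with no advantage on any distribution. Up to normalization, no other smooth proper training loss achieves this with any model class of finite pseudo-dimension that contains the constant predictors, even if the head reads just one real feature. In particular, training on $\ell$ itself never does. We also bound the advantage that remains. On tabular data it decays at best polynomially with the capacity of the model, and for a logistic last layer on continuous inputs it exceeds an absolute constant at every width.
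\end{abstract}

\section{Introduction}

Users of a classifier often want to know how much loss it will suffer on a given input, so that they can decide which points to label, which to defer to an expert, and which to send to a stronger model. A common way to supply this information is a two-headed architecture \cite{YK19}. A network computes an embedding $r(x)$, a prediction head turns it into a probability $p(x)$, and a loss head $f(x)$, often linear in $r(x)$, estimates the loss $\ell(y,p(x))$.

The prediction head already provides such an estimate. If labels were drawn according to $p(x)$, the expected loss would be $H(p(x))$, where $H$ is the generalized entropy of $\ell$. Gollakota et al.\ \cite{GGKPW25} call this the \emph{self-entropy predictor}. They prove that any loss predictor with an advantage over it exhibits a multicalibration violation \cite{HKRR18}, which can in turn be used to improve $p$. They conclude that a well-trained model should ideally get little from its loss head.

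However, the improved predictor may lie outside the class over which $p$ was trained. Enlarging the class does not immediately help. The minimizer over the larger class is a new predictor with a new loss, and a retrained head may win again. This leads to the following question.

\begin{center}
\emph{Is there a model that knows its own loss simply because it was trained to optimality?}
\end{center}

For some other guarantees the answer is yes. For instance, logistic regression is exactly multiaccurate with respect to its features, on every distribution \cite{KGZ19,GHKRW23}. For tests that involve both the features and the prediction, as ours do, loss minimization is known to give approximate guarantees, using models that grow as the error shrinks \cite{BGHKN24}.

\subsection{Our contributions}

Fix a smooth proper loss $\ell$, such as squared loss or cross-entropy. As in \cite{GGKPW25}, a loss predictor may blend its head with the self-entropy, so it has the form $(1-\beta)H(p(x))+\beta f(x)$. We take $\beta\in[0,1]$. The designer chooses a class of predictors that contains the constants, a smooth proper training loss that may differ from $\ell$, and optionally a regularizer.

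\paragraph{A training loss that works.}
We define the companion of $\ell$ to be
\[
\ell^\sharp(y,v)=\int_v^y (y-t)\,H'(t)^2\,dt .
\]
Suppose that the model outputs its own entropy with a linear head, recovers a probability by inverting $H$, and is trained on $\ell^\sharp$. Then on every distribution, no linear loss head has positive advantage over any minimizer. No realizability assumption is needed, and the result extends to convex classes of heads (Lemma~\ref{lem:suff}).

\paragraph{No other training loss works.}
Our main result is the converse (Theorem~\ref{thm:main}). For any embedding with infinitely many values, we obtain the following equivalence.

\begin{center}
\begin{minipage}{0.43\textwidth}
Training some class of \textbf{finite pseudo-dimension} makes linear loss heads redundant on every distribution
\end{minipage}
\quad$\Leftrightarrow$\quad
\begin{minipage}{0.39\textwidth}
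The training loss is the \textbf{companion} $\ell^\sharp$, up to scaling and adding a function of the label
\end{minipage}
\end{center}

With $n$ binary features, the companion needs pseudo-dimension $O(n)$, and every other training loss needs $\Omega(2^n)$. No loss is its own companion, and no training loss serves two essentially different losses.

\paragraph{The size of the advantage.}
Consider tabular data with a fixed number of categorical attributes, encoded by $n$ features. With any other training loss, a model of pseudo-dimension $d$ is beaten by $(n/d)^{O(1)}$ on some distribution, until $d$ is comparable to the size of the domain (Theorem~\ref{thm:tabular}). For squared loss, polynomial decay is also achievable. For a logistic last layer on a continuous embedding, the worst-case advantage does not decay with the width at all (Theorem~\ref{thm:logistic}).

\paragraph{Techniques.}
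The converse must handle arbitrary classes, which have no parameters to differentiate. We instead move the \emph{ground truth}. It starts at a constant and follows a differential equation steered by the loss heads. If the minimizer knows its own loss at every moment, then it cannot fall behind, so the class approximates everything the equation can reach. For the companion, the equation is linear in a suitable coordinate. For every other training loss it is nonlinear, and commutators of its flows compute products of heads. These products let us address individual inputs and write an arbitrary bit at each one.

\subsection{Takeaways from our result}

\paragraph{On two-headed architectures.}
A useful loss head is not by itself evidence of poor optimization. For every fixed neural architecture trained with cross-entropy on real-valued inputs, there is a distribution on which a linear head on the inputs has an advantage over the global population optimum.

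\paragraph{Training the self-entropy as a loss head.}
For a differentiable model $p_w$, the definition of the companion gives
\[
\nabla_w\,\ell^\sharp(y,p_w(x))=\big(H(p_w(x))-\ell(y,p_w(x))\big)\,\nabla_w H(p_w(x)).
\]
This is the usual least-squares update for a loss head, with the target held fixed, applied to the self-entropy. Thus regressing a model's self-entropy on its own loss is gradient descent on a strictly proper loss. There is a price: when the model is misspecified, the minimizer of $\ell^\sharp$ need not minimize $\ell$.

\paragraph{Organization.}
Section~\ref{sec:defs} defines loss predictors and training schemes. Section~\ref{sec:main} presents the characterization, and Section~\ref{sec:quant} gives quantitative bounds. Section~\ref{sec:related} discusses related work. The remaining proofs are in Appendices~\ref{app:main} and~\ref{app:quant}.

\section{Loss prediction and training}
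\label{sec:defs}

Let $\calD$ be a distribution on $\X\times\{0,1\}$. Predictors are maps $p:\X\to[0,1]$, and all functions are assumed measurable. We describe proper losses through their concave entropy functions \cite{GR07}. Losses at $v\in\{0,1\}$ are defined by taking limits, and may be $+\infty$.

\begin{definition}[Regular loss]
A \emph{regular loss} has the form $\ell(y,v)=H(v)+(y-v)H'(v)$, where $H:[0,1]\to[0,1]$ is continuous, is infinitely differentiable with $H''<0$ on $(0,1)$, and satisfies
\[
H(0)=H(1)=0,\qquad M:=\int_0^1H'(t)^2\,dt<\infty .
\]
Its \emph{blind spot} is the unique $b\in(0,1)$ with $H'(b)=0$.
\end{definition}

Squared loss and cross-entropy (in nats) are regular. We fix a regular loss $\ell$ throughout, and write
\[
R(y,v)=\ell(y,v)-H(v)=(y-v)H'(v)
\]
for the error of the self-entropy predictor. We will use the bounds
\begin{equation}\label{eq:basic}
R(y,v)\ge-1,\qquad H(v)\,|H'(v)|\le M\quad(0<v<1).
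\end{equation}
The first holds because concavity gives $\ell(y,v)\ge H(y)=0$. For the second, if $v\le b$ then $H(v)H'(v)=\int_0^vH'(t)H'(v)\,dt\le M$, and the case $v\ge b$ is symmetric.

\begin{definition}[Advantage]
Let $\calF$ be a class of \emph{heads} $f:\X\to[0,1]$. For $f\in\calF$ and $\beta\in[0,1]$, let $\LP_{f,\beta}(x)=(1-\beta)H(p(x))+\beta f(x)$. Its \emph{advantage} is
\[
\adv(\LP_{f,\beta})=\E\Big[\big(\ell(y,p(x))-H(p(x))\big)^2-\big(\ell(y,p(x))-\LP_{f,\beta}(x)\big)^2\Big].
\]
Let $\Adv_\calD(p)=\sup_{f,\beta}\adv(\LP_{f,\beta})\ge0$, with the convention that $\Adv_\calD(p)=\infty$ if $p$ has infinite expected loss. We say that $p$ \emph{knows its own loss} if $\Adv_\calD(p)=0$.
\end{definition}

These loss predictors form the part with $\beta\ge0$ of the augmented class in \cite[Theorem 4.1]{GGKPW25}. Expanding the squares gives
\begin{equation}\label{eq:adv}
\adv(\LP_{f,\beta})=2\beta\,\corr(f,p)-\beta^2\E[(f-H(p))^2],
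\quad\text{where }\corr(f,p)=\E[(f-H(p))\,R(y,p)].
\end{equation}
Here $\corr(f,p)$ is the correlation of $y-p$ with the multicalibration test $(f-H(p))H'(p)$. We use the equivalence of \cite{GGKPW25} in the following form.

\begin{claim}\label{clm:corr}
If $\Adv_\calD(p)\le\eps$, where $0<\eps\le1$, then $\corr(f,p)\le\sqrt\eps$ for all $f\in\calF$. Conversely, if $p$ has finite expected loss and $\corr(f,p)\le\alpha$ for all $f\in\calF$, where $\alpha\ge0$, then $\Adv_\calD(p)\le2\alpha$.
\end{claim}
\begin{proof}
For the first part, take $\beta=\sqrt\eps$ in \eqref{eq:adv} and use $|f-H(p)|\le1$. For the second, drop the quadratic term.
\end{proof}

\paragraph{Linear heads.}
Let $r:\X\to\R^n$ be a bounded embedding. It may consist of input features or of a fixed internal or external representation. Let $\calW$ be the space of affine functions of $r(x)$. Unless stated otherwise, our heads are the \emph{linear heads} $\calF=\{f\in\calW:0\le f\le1\}$.

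\begin{definition}[Training scheme]
A \emph{training loss} has the form $S(y,v)=J(v)+(y-v)J'(v)$, where $J$ is concave and continuous on $[0,1]$, infinitely differentiable on $(0,1)$, and not affine. Its \emph{curvature} is $\omega=-J''\ge0$.

A \emph{training scheme} consists of a training loss $S$, a class $\calP$ of predictors containing every constant in $(0,1)$, and a regularizer $\Reg:\calP\to[0,\infty)$ that vanishes on those constants. The regularizer may depend on the marginal distribution of $x$. A predictor $p\in\calP$ is \emph{$\eta$-optimal} for $\calD$ if its objective
\[
\E[S(y,p(x))]+\Reg(p)
\]
is within $\eta$ of the infimum over $\calP$. The scheme is \emph{beaten by $\eps$ on $\calD$} if, for some $\eta>0$, every $\eta$-optimal $p$ has $\Adv_\calD(p)\ge\eps$.
\end{definition}

We make three remarks about this definition.
\begin{itemize}
\item Some condition on $\calP$ is needed, because the constant $b$ knows its own loss on every distribution. Ours says that the model has an unpenalized bias term.
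\item We assume no convexity, smoothness or closedness of $\calP$ or $\Reg$. Weight decay and size penalties are covered, by charging each predictor for its cheapest representation.
\item A beaten scheme cannot be rescued by a rule for breaking ties, and the definition applies even if the infimum is not attained.
\end{itemize}

\paragraph{Capacity.}
The pseudo-dimension $\Pdim(\calP)$ is the largest $N$ for which there are points $x_1,\dots,x_N$ and thresholds $t_1,\dots,t_N$ such that the patterns $(\mathbf 1[p(x_i)\ge t_i])_{i\le N}$, for $p\in\calP$, take all $2^N$ values. We use the following standard facts \cite{AB99}. A $k$-dimensional linear space has pseudo-dimension $k$, and composing with a fixed monotone function does not increase pseudo-dimension. ReLU and sigmoid networks of a fixed size have finite pseudo-dimension. If $\Pdim(\calP)\le d$, then any $N\ge d\ge1$ points and thresholds admit at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ patterns (Sauer's lemma). Consequently, a union of two such classes has pseudo-dimension at most $2d+1$.

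\section{Self-knowledge and the companion loss}
\label{sec:main}

\begin{definition}[Companion loss and entropy link]
The \emph{companion} of $\ell$ is $\ell^\sharp(y,v)=\int_v^y(y-t)H'(t)^2\,dt$. For $u\in[0,1]$, let $\Lambda_0(u)\in[0,b]$ and $\Lambda_1(u)\in[b,1]$ be the points at which $H$ equals $\min\{u,H(b)\}$. Given a classifier $s:\X\to\{0,1\}$ and a head $f$, define
\[
p_{s,f}(x)=\Lambda_{s(x)}(f(x)).
\]
\end{definition}

The companion is a bounded, strictly proper training loss with curvature $(H')^2$. A training loss has curvature $c(H')^2$ exactly when it equals $c\ell^\sharp$ plus a function of $y$. In $p_{s,f}$, the classifier chooses a side of the blind spot and the head chooses the entropy. For squared loss, with $e=|y-v|$, we get
\[
\ell^\sharp(y,v)=\tfrac12e^2-\tfrac43e^3+e^4,\qquad
\Lambda_s(u)=\tfrac12+(2s-1)\sqrt{\max\{\tfrac14-u,0\}} .
\]

\begin{theorem}\label{thm:main}
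Let $\ell$ be a regular loss, let $r:\X\to\R^n$ be bounded, and let $S$ be a training loss with curvature $\omega$.
\begin{enumerate}
\item Suppose that $\omega=c(H')^2$ for some $c>0$. Then there is an unregularized scheme with training loss $S$ and $\Pdim(\calP)\le2n+3$ such that, on every distribution, a minimizer exists and every minimizer knows its own loss.
\item Suppose otherwise, and suppose that $r$ takes at least $40d$ distinct values, where $d\ge1$ is an integer. Then there is $\eps>0$ such that every scheme with training loss $S$ and $\Pdim(\calP)\le d$ is beaten by $\eps$ on some finitely supported distribution.
\end{enumerate}
\end{theorem}

We assemble the proof in Appendix~\ref{app:thm}. The first part rests on Lemma~\ref{lem:suff}. For the second, Lemma~\ref{lem:track} shows that an unbeaten scheme approximates the solutions of a differential equation, and Lemmas~\ref{lem:word} and~\ref{lem:address} show that a small class cannot approximate them all.

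\subsection{The companion suffices}

\begin{lemma}\label{lem:suff}
Let $\calF$ be any convex class of heads containing the constant $1$. Fix $\calD$ and $s$, and suppose that $f^*$ minimizes $\E[\ell^\sharp(y,p_{s,f}(x))]$ over $f\in\calF$. Then $p=p_{s,f^*}$ has finite expected loss, and $\corr(f,p)\le0$ for all $f\in\calF$. In particular, $p$ knows its own loss.
\end{lemma}
\begin{proof}
Fix $(x,y)$, and write $G(u)=\ell^\sharp(y,\Lambda_{s(x)}(u))$ and $R(u)=R(y,\Lambda_{s(x)}(u))$. The function $G$ is continuous on $[0,1]$. The function $R$ is continuous into $[-1,\infty]$ and finite for $u>0$. For $0<u<H(b)$ and $v=\Lambda_{s(x)}(u)$, the chain rule gives
\[
G'(u)=-(y-v)H'(v)^2\cdot\frac1{H'(v)}=-R(u).
\]
For $u\ge H(b)$, $G$ is constant and $R=0$. So $G$ is an antiderivative of $-R$ on all of $[0,1]$.

Let $f\in\calF$ and $u_t=(1-t)f^*(x)+tf(x)$. By minimality, for $0<t\le1/2$,
\begin{equation}\label{eq:first-order}
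0\ge\E\left[\frac{G(u_0)-G(u_t)}t\right]=\E\left[\frac1t\int_0^t(f-f^*)R(u_{t'})\,dt'\right],
\end{equation}
where $0\cdot\infty=0$. The integrand is at least $-1$ where $f\ge f^*$. Where $f<f^*$ we have $f^*-f\le2u_{t'}$, so the integrand is at least $-2M$ by \eqref{eq:basic}. Letting $t\to0$, Fatou's lemma gives
\begin{equation}\label{eq:stationary}
\E[(f-f^*)R(y,p)]\le0 .
\end{equation}
Taking $f\equiv1$ shows that $(1-f^*)R(y,p)$ is integrable. Since $|f^*R(y,p)|\le M$, the expected loss is finite. Finally, $f^*$ differs from $H(p)$ only where $p=b$, and there $R(y,p)=0$. So the left side of \eqref{eq:stationary} equals $\corr(f,p)$, and Claim~\ref{clm:corr} applies.
\end{proof}

The lemma has several useful extensions.
\begin{itemize}
\item Only the head needs to be optimal. The classifier $s$ and the embedding $r$ may be trained in any way, so the lemma applies to heads that read the final model's own internal representation.
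\item For linear heads, if $f^*$ is bounded away from $0$ and $1$, then \eqref{eq:stationary} applies to $f^*\pm tw$ for every $w\in\calW$ and small $t$. Hence $\corr(f,p)=0$ for every head, and the multicalibration error considered in \cite[Theorem 4.1]{GGKPW25} is exactly zero.
\item The guarantee is stable. For squared loss, $|R(u)-R(u')|\le3\sqrt{|u-u'|}$. If $f^*$ is only $\eta$-optimal, with $\eta\le1$, then the identity in \eqref{eq:first-order} gives $\corr(f,p)\le\eta/t+2\sqrt t$ for all $t\in(0,1]$. Taking $t=\eta^{2/3}$ yields $\Adv_\calD(p)\le6\eta^{1/3}$.
\end{itemize}

\subsection{An unbeaten scheme tracks a moving ground truth}

Let $I\subset(0,1)$ be a compact interval on which $\omega>0$, and let $\mu$ be uniform on a finite set $X_0\subseteq\X$. A \emph{trajectory} is a family of maps $\gamma_t:X_0\to I$, continuous in $t\in[0,T]$, such that $\gamma_0$ is constant and
\begin{equation}\label{eq:flow}
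\frac{d}{dt}\gamma_t(x)=\big(f_t(x)-H(\gamma_t(x))\big)\,\frac{H'(\gamma_t(x))}{\omega(\gamma_t(x))}.
\end{equation}
Here $t\mapsto f_t\in\calF$ is piecewise constant with finitely many pieces.

\begin{lemma}\label{lem:track}
Let $0<\eps\le1$, and suppose that a scheme is not beaten by $\eps$ on any distribution with marginal $\mu$. Then every trajectory satisfies
\[
\inf_{p\in\calP}\E_\mu[(\gamma_T-p)^2]\le Ce^{CT}\sqrt\eps,
\]
where $C$ depends only on $\ell$, $S$ and $I$.
\end{lemma}
\begin{proof}
The constant $C$ may change from line to line. The excess training loss of predicting $v$ when the truth is $u$ is
\[
B(u,v)=J(v)+(u-v)J'(v)-J(u)=\int_v^u(u-t)\,\omega(t)\,dt .
\]
We first show that for all $u\in I$, $v\in(0,1)$ and $z\in[0,1]$,
\begin{align}
(u-v)^2&\le CB(u,v),\label{eq:b1}\\
|J'(v)-J'(u)-\omega(u)(u-v)|&\le CB(u,v),\label{eq:b2}\\
(z-H(u))H'(u)(u-v)&\le(z-H(v))H'(v)(u-v)+CB(u,v).\label{eq:b3}
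\end{align}
Choose a compact interval $I^+\subset(0,1)$ that contains $I$ in its interior and on which $\omega>0$. For $v\in I^+$, the integral formula gives \eqref{eq:b1}, and then \eqref{eq:b2} and \eqref{eq:b3} follow from Taylor's theorem.

For $v\notin I^+$, both $|u-v|$ and $B(u,v)$ are at least a positive constant, since $B(u,v)$ is nondecreasing as $v$ moves away from $u$. This gives \eqref{eq:b1}. The definition of $B$ and the boundedness of $J$ give $|J'(v)|\le CB(u,v)$, and hence \eqref{eq:b2}. In \eqref{eq:b3} the left side is bounded. The first term on the right is at least $-1-M$, by \eqref{eq:basic} and the inequality $H'(v)(u-v)\ge H(u)-H(v)\ge-1$. This gives \eqref{eq:b3}.

Now consider a time interval $[t,t+\tau]$, with $\tau\le1$, on which the head is a fixed $f$. Fix $x$ and put $u=\gamma_t(x)$, $u'=\gamma_{t+\tau}(x)$ and $z=f(x)$. The definition of $B$ gives the identity
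\[
B(u',v)=B(u,v)+(u'-u)\big(J'(v)-J'(u)\big)+B(u',u).
\]
By \eqref{eq:flow}, $u'-u=\tau(z-H(u))H'(u)/\omega(u)+O(\tau^2)$, and $B(u',u)=O(\tau^2)$. Applying \eqref{eq:b2} and then \eqref{eq:b3}, we get
\begin{equation}\label{eq:step}
B(u',v)\le(1+C\tau)B(u,v)+\tau(z-H(v))H'(v)(u-v)+C\tau^2 .
\end{equation}
By taking limits, \eqref{eq:b1} extends to $v\in\{0,1\}$, and so does \eqref{eq:step} whenever $H'(v)$ and $J'(v)$ are finite.

Let $\calD_t$ have marginal $\mu$ and $\E[y|x]=\gamma_t(x)$, and define
\[
\Phi(t)=\inf_{p\in\calP}\big\{\E_\mu[B(\gamma_t,p)]+\Reg(p)\big\}.
\]
The constant predictor $\gamma_0$ shows that $\Phi$ is finite and $\Phi(0)=0$. The expression in braces differs from the training objective for $\calD_t$ by a term that does not depend on $p$. So for every $\eta>0$, some $p$ attains $\Phi(t)$ to within $\eta$ and has $\Adv_{\calD_t}(p)<\eps$. Both labels have positive probability at each point, so $H'(p)$ and $J'(p)$ are finite on $X_0$.

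Set $v=p(x)$ in \eqref{eq:step} and average over $x$. The middle term becomes $\tau\,\corr(f,p)$, computed under $\calD_t$, which is at most $\tau\sqrt\eps$ by Claim~\ref{clm:corr}. Adding $\Reg(p)\ge0$ and letting $\eta\to0$ gives
\[
\Phi(t+\tau)\le(1+C\tau)\Phi(t)+\tau\sqrt\eps+C\tau^2 .
\]
Iterating over finer and finer partitions of $[0,T]$ that include the switching times, we obtain $\Phi(T)\le Te^{CT}\sqrt\eps$. The lemma follows from \eqref{eq:b1}.
\end{proof}

\subsection{Every other training loss multiplies heads}

In this subsection we assume that $\omega$ is not a positive multiple of $(H')^2$. We first put \eqref{eq:flow} in a simpler form.

Let $\rho=\omega/(H')^2$ on $(0,1)\setminus\{b\}$. Suppose that $\rho$ took constant values $c_-$ and $c_+$ on the two sides of $b$. Differentiating $\omega=c_\pm(H')^2$ twice would give $\omega''(b)=2c_\pm H''(b)^2$, so $c_-=c_+$. The common value would be positive because $J$ is not affine, contrary to our assumption. Hence there is $v_0\ne b$ with $\rho'(v_0)\ne0$. Since $\rho\ge0$, we also have $\rho(v_0)>0$.

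Fix a compact interval $I\subset(0,1)\setminus\{b\}$ with $v_0$ in its interior and $\omega>0$ on $I$. On $I$ we use the smooth coordinate
\[
\theta=\int_{v_0}^v\frac{\omega(t)}{H'(t)}\,dt,\qquad\text{and write}\qquad a(\theta)=H(v_0)-H(v).
\]
Then $a'(\theta)=-1/\rho(v)$, so
\begin{equation}\label{eq:curved}
a(0)=0,\qquad a''(0)\ne0 .
\end{equation}
Call $z\in\calW$ a \emph{probe} if $|z|\le1$, and let $\kappa=\min\{H(v_0),1-H(v_0)\}>0$. For each probe $z$, the function $f=H(v_0)+\kappa z$ is a linear head. For this head, \eqref{eq:flow} becomes
\begin{equation}\label{eq:theta}
\frac{d\theta}{dt}=a(\theta)+\kappa z(x).
\end{equation}

For a number $z\in[-1,1]$, let $\phi_z$ be the map that runs $d\theta/dt=a(\theta)+\kappa z$ for time $\tau$. A \emph{word} in the variables $z_1,\dots,z_m$ is a finite composition of the letters $\phi_{+1},\phi_{-1},\phi_0,\phi_{z_1},\dots,\phi_{z_m}$. The \emph{mirror} $\bar U$ of a word $U$ exchanges the letters $\phi_{+1}$ and $\phi_{-1}$ and keeps the others. Trajectories only run forward in time, so ordinary commutators are not available. We compare a word with its mirror instead.

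\begin{lemma}\label{lem:word}
For every $m\ge0$ there are a word $U$ and a smooth function $g$ with $g(0)\ne0$ such that, as $\tau\to0$,
\[
U(\theta)-\bar U(\theta)=\tau^{2m+1}z_1\cdots z_m\,g(\theta)+O(\tau^{2m+2}),
\]
uniformly over $z\in[-1,1]^m$ and $\theta$ in a neighborhood of $0$.
\end{lemma}
\begin{proof}
Every word is a smooth function of $(\tau,z,\theta)$ for $(\tau,\theta)$ near $0$. It is the identity at $\tau=0$, and so is locally invertible in $\theta$. Say that $U$ \emph{realizes} $Z(z,\theta)$ \emph{at order} $k\ge1$ if $U-\bar U=\tau^kZ+O(\tau^{k+1})$. In that case $\bar U$ realizes $-Z$. If $U_1$ and $U_2$ realize $Z_1$ and $Z_2$ at order $k$, then $U_1\circ U_2$ realizes $Z_1+Z_2$. So the functions realized at a given order are closed under sums and differences.

Write $[Z,\alpha]=Z'\alpha-Z\alpha'$, where primes denote derivatives in $\theta$. We claim that if $U$ realizes $Z$ at order $k$, then $[Z,a]$ and $\kappa z_iZ'$ are realized at order $k+1$.

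Let $\phi$ be the identity, $\phi_0$ or $\phi_{z_i}$. Then $\phi=\mathrm{id}+\tau\alpha+O(\tau^2)$, where $\alpha$ is $0$, $a$ or $a+\kappa z_i$ respectively. Write $\bar U=\mathrm{id}+\tau u+O(\tau^2)$. Put $A=U\circ\bar U^{-1}$ and $Y=\bar U\circ\phi$. By Taylor's theorem, $A=\mathrm{id}+\tau^kA_1$ and $Y=\mathrm{id}+\tau Y_1$, where $A_1$ and $Y_1$ are smooth and equal $Z$ and $u+\alpha$ at $\tau=0$. Since $2k+1\ge k+2$, we have
\begin{align*}
A(Y(\theta))-Y(A(\theta))
&=\tau^k\big(A_1(\theta+\tau Y_1)-A_1(\theta)\big)-\tau\big(Y_1(\theta+\tau^kA_1)-Y_1(\theta)\big)\\
&=\tau^{k+1}[Z,u+\alpha]+O(\tau^{k+2}).
\end{align*}
The word $U\circ\phi\circ\bar U$ equals $A\circ Y\circ\bar U$, and its mirror $\bar U\circ\phi\circ U$ equals $Y\circ A\circ\bar U$. So this word realizes $[Z,u+\alpha]$ at order $k+1$. Taking differences among the three choices of $\alpha$ proves the claim.

We now use induction on $m$. The word $\phi_{+1}$ realizes the constant $2\kappa$ at order $1$. Suppose that $z_1\cdots z_m\,g$ is realized at order $2m+1$. Applying the claim twice realizes, at order $2m+3$, the function
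\[
\kappa z_{m+1}\,[z_1\cdots z_m\,g,\ a]'=z_1\cdots z_{m+1}\cdot\kappa\,(g''a-ga'').
\]
By \eqref{eq:curved}, the value of $\kappa(g''a-ga'')$ at $0$ is $-\kappa g(0)a''(0)\ne0$.
\end{proof}

To leading order, the choice between $U$ and $\bar U$ affects only the inputs at which a product of probes is nonzero. We can therefore use it to write bits at chosen inputs.

\begin{definition}[Addressable set]
Let $0<\lambda\le1$. A finite set $X_0\subseteq\X$, partitioned into blocks $X_1,\dots,X_K$, is \emph{$(m,\lambda)$-addressable} if the following hold for every $k\in[K]$.
\begin{enumerate}
\item There are $m$ probes whose product vanishes on $X_0\setminus X_k$ and has absolute value at least $\lambda$ on $X_k$.
\item Every function $X_k\to\{\pm1\}$ extends to a probe that is $\pm1$-valued on $X_0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:address}
Let $X_0$ be $(m,\lambda)$-addressable with $K$ blocks, and let $|X_0|\ge40d$, where $d\ge1$. Then every scheme with training loss $S$ and $\Pdim(\calP)\le d$ is beaten by
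\[
c\,\lambda^{8m+8}/K^{8m+4}
\]
on some distribution whose marginal is uniform on $X_0$. Here $c>0$ depends only on $\ell$, $S$ and $m$.
\end{lemma}
\begin{proof}
Take $U$ and $g$ from Lemma~\ref{lem:word}. Let $L$ be the length of $U$, and let $C_1$ be the constant in its error term. Set $\tau=c_0\lambda/K$, for a small constant $c_0=c_0(\ell,S,m)$.

We start from $\theta\equiv0$ and run $K$ stages. Stage $k$ uses the fixed probes $z_1,\dots,z_m$ that address $X_k$, and a probe $\xi_k$ of our choice that is $\pm1$-valued on $X_0$. It runs \eqref{eq:theta} for time $\tau$ per letter of $U$, using the probe $\pm\xi_k$ for $\phi_{\pm1}$, the probe $0$ for $\phi_0$, and the probe $z_i$ for $\phi_{z_i}$. So at an input $x$, stage $k$ applies $U$ if $\xi_k(x)=1$ and $\bar U$ if $\xi_k(x)=-1$.

The total time is $T\le Lc_0$, and $|d\theta/dt|\le1$. We take $c_0$ small enough that the following hold.
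\begin{itemize}
\item $T\le1$ and $C_1c_0\le|g(0)|/64$.
\item The interval $[-2T,2T]$ lies in the image of $I$. On this interval, Lemma~\ref{lem:word} applies and $|g|\ge|g(0)|/2$.
\item Running any final segment of the stages from a point of $[-T,T]$ gives a map with derivative in $[1/2,2]$. This is possible because the derivative is $\exp\int a'(\theta_t)\,dt$.
\end{itemize}

Fix $x\in X_k$. Its final value $\theta_T(x)$ is a function of the signs $\xi_1(x),\dots,\xi_K(x)$. Flipping $\xi_k(x)$ changes this value by at least
\[
\tfrac12\left(\tfrac12\lambda|g(0)|\tau^{2m+1}-C_1\tau^{2m+2}\right)\ \ge\ \Delta:=\tfrac18\lambda|g(0)|\tau^{2m+1}.
\]
Flipping any other sign changes it by at most $2C_1\tau^{2m+2}$, since the corresponding product of probes vanishes at $x$. Together, the other signs change it by at most $2C_1K\tau^{2m+2}\le\Delta/4$.

Define the threshold at $x$ to be the midpoint of the two final values obtained when $\xi_k(x)=\pm1$ and all other signs are $+1$. Then $\theta_T(x)$ is always at distance at least $\Delta/4$ from the threshold, on a side determined by $\xi_k(x)$ alone. We may choose $\xi_k$ freely on $X_k$, so trajectories realize every pattern of sides on $X_0$. Returning to the coordinate $v$, we get thresholds $t(x)$ such that every pattern is realized by some $\gamma_T$ with $|\gamma_T(x)-t(x)|\ge c_1\Delta$ on $X_0$. Here $c_1>0$ depends only on $\ell$ and $S$.

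Let $N=|X_0|$. The class $\calP$ has at most $(eN/d)^d$ patterns with respect to these thresholds. By Hoeffding's inequality, a uniformly random pattern is within Hamming distance $N/4$ of a given one with probability at most $e^{-N/8}$. Since $1+\ln q<q/8$ for all $q\ge40$, we have $(eN/d)^de^{-N/8}<1$. So some pattern is at distance more than $N/4$ from every pattern of $\calP$. Its trajectory satisfies
\[
\inf_{p\in\calP}\E_\mu[(\gamma_T-p)^2]\ge c_1^2\Delta^2/4 .
\]
By Lemma~\ref{lem:track}, the scheme is beaten by $c_2\Delta^4$ for a small enough constant $c_2>0$. Substituting the values of $\Delta$ and $\tau$ completes the proof.
\end{proof}

\subsection{Standard losses, multiple losses, and the link}

Call a scheme \emph{unbeaten} if it is not beaten by any $\eps>0$ on any finitely supported distribution. The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:standard}
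Suppose that $r$ takes infinitely many values, and consider any scheme of finite pseudo-dimension.
\begin{enumerate}
\item If its training loss is $\ell$ itself, squared loss or cross-entropy, then it is not unbeaten for $\ell$.
\item If it is unbeaten for two regular losses, then these losses are proportional.
\item Whatever its training loss, there is a distribution on which every sufficiently near-optimal $p$ violates multicalibration: $\E[c(r(x),p(x))(y-p(x))]\ne0$ for some test $c(r,v)$ that is affine in $r$ and polynomial of degree at most $5$ in $v$.
\end{enumerate}
\end{corollary}

Once the training loss is the companion, the entropy link is forced as well.

\begin{corollary}\label{cor:link}
Consider an unbeaten scheme with training loss $\ell^\sharp$. Let $X_0$ be finite, let $s$ be a constant classifier, and let $f$ be a linear head with $0<f<H(b)$ on $X_0$. Then, on $X_0$, the predictor $p_{s,f}$ is a limit of predictors in $\calP$.
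\end{corollary}

\section{How much advantage remains?}
\label{sec:quant}

Theorem~\ref{thm:main} leaves open whether a modest increase in capacity could make the advantage negligible. We now show that, on tabular data, the decay is at best polynomial. The proofs for this section are in Appendix~\ref{app:quant}.

\begin{theorem}\label{thm:tabular}
Let $\X=[q]^j$ with $j\ge2$, and let $r$ be the one-hot encoding of the $j$ attributes, so that $n=jq$. Let $S$ be a training loss whose curvature is not a multiple of $(H')^2$. For every integer $d$ with $n\le d\le q^j/40$, every scheme with training loss $S$ and $\Pdim(\calP)\le d$ is beaten on some distribution by
\[
c\,(n/d)^{8j-4},
\]
where $c>0$ depends only on $\ell$, $S$ and $j$.
\end{theorem}

In particular, at capacity $d=O(n)$, where the companion leaves no advantage, every other training loss leaves a constant advantage for all large $q$. Some polynomial decay is achievable, by the structural risk minimization argument of B{\l}asiok et al.\ \cite{BGHKN24}. We record their argument in our setting.

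\begin{claim}\label{clm:srm}
Let $\ell$ and $S$ both be squared loss. For every bounded $r:\X\to\R^n$ and every $\eps\in(0,1)$, there is a scheme with $\Pdim(\calP)=O(n/\eps^2)$ that is not beaten by $2\eps$ on any distribution.
\end{claim}

So for squared loss and fixed $j$, the best worst-case advantage in the range of Theorem~\ref{thm:tabular} lies between $\Omega((n/d)^{8j-4})$ and $O((n/d)^{1/2})$. We do not determine the optimal exponent.

Finally, we consider the most common two-headed architecture, in which the prediction head is a logistic regression on the embedding. Here, widening the embedding does not help. Let $\sigma(z)=1/(1+e^{-z})$.

\begin{theorem}\label{thm:logistic}
Let $\ell$ and $S$ both be cross-entropy. Let $\X$ be path-connected, and let $r:\X\to\R^n$ be bounded, continuous and nonconstant, where $n$ is arbitrary. Then the unregularized scheme with $\calP=\{\sigma\circ w:w\in\calW\}$ is beaten by $10^{-5}$ on some finitely supported distribution. The head $f\equiv0$ suffices.
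\end{theorem}

\section{Related work}
\label{sec:related}

\paragraph{Loss prediction.}
Loss heads were proposed for active learning by Yoo and Kweon \cite{YK19}. The self-entropy baseline, the notion of advantage, blind spots and the equivalence with multicalibration are due to Gollakota et al.\ \cite{GGKPW25}. They obtain predictors with small advantage by boosting. We characterize when minimizing a single loss is enough.

\paragraph{Calibration from loss minimization.}
The closest work is that of B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN24}, who ask whether loss minimization over a fixed class can yield multicalibration. They show that for each distribution, neural networks of all but a few sizes are approximately multicalibrated at the optimum, and that a size penalty removes the exceptions. Their lower bound concerns juntas. Our lower bounds apply to every training scheme, and Corollary~\ref{cor:standard} shows that the approximation in such results cannot be removed. B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} relate calibration to optimality under post-processing, and give a one-dimensional example in which logistic regression is miscalibrated. Theorem~\ref{thm:logistic} gives such an example for every continuous embedding, with a bound that is independent of the dimension.

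\paragraph{Matching losses to links.}
The representation of a proper loss by its curvature is classical \cite{Sch89}, as is the idea of matching a loss to a link \cite{AHW95}. First-order optimality for a matched pair gives multiaccuracy \cite{KGZ19,GHKRW23}. Lemma~\ref{lem:suff} uses the same principle, with a link chosen so that the gradient is $H(p)-\ell(y,p)$ rather than $p-y$.

\paragraph{Other routes to multicalibration.}
Recent work determines the sample complexity of multicalibration \cite{CLNR26,NR26}, using algorithms that are not a single loss minimization. Casacuberta et al.\ \cite{CGKRST26} obtain multicalibration from adaptive calls to a multiaccuracy oracle. Like Lemma~\ref{lem:track}, their reduction varies the labels while keeping the marginal fixed. Our lower bounds do not constrain these algorithms. Nor do they cover objectives in which the error of a separate loss head is backpropagated into a shared embedding. We leave such objectives, and the existence of companions for more than two labels, as open problems.

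\paragraph{Flows and commutators.}
Lemma~\ref{lem:track} is a quantitative version, for regularized Bregman projections, of the argument behind the flow-invariance theorem of Bony \cite{Bon69} and Brezis \cite{Bre70}. The recursion in Lemma~\ref{lem:word} follows Mal'cev's inverse-free identities for nilpotent groups \cite{Mal53}. Lie brackets have been used to prove interpolation theorems for deep networks \cite{CLT20}. Here they show that a class is forced to interpolate. The proof of Theorem~\ref{thm:logistic} iterates a folding map, as in the depth separations of \cite{Tel16}.

\appendix

\section{Proofs from Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
For the first part, $S$ has the same minimizers as $\ell^\sharp$. Let
\[
\calP=\{\Lambda_0\circ f:f\in\calF\}\cup\{\Lambda_1\circ f:f\in\calF\}.
\]
This class contains every constant predictor. Each half is a monotone image of a subset of $\calW$, so it has pseudo-dimension at most $n+1$. Hence $\Pdim(\calP)\le2n+3$. The set $\calF$ is compact in the finite-dimensional space $\calW$, and the objective is continuous in $f$, so a minimizer exists. Every minimizer is optimal within its own half, so it knows its own loss by Lemma~\ref{lem:suff}.

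For the second part, let $X_0$ consist of $N=40d$ points with distinct embeddings. A generic linear function of $r$ is injective on $X_0$. Since $r$ is bounded, rescaling gives a function $w\in\calW$ with values in $[0,1]$ that is injective on $X_0$. Partition $X_0$ into singletons. For $x\in X_0$, the $N-1$ functions $w-w(x')$, with $x'\in X_0\setminus\{x\}$, are probes. Their product is nonzero at $x$ and vanishes on the rest of $X_0$. The constants $\pm1$ are also probes. So $X_0$ is $(N-1,\lambda)$-addressable for some $\lambda>0$, and Lemma~\ref{lem:address} applies.
\end{proof}

\subsection{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
The training losses in the first part have positive curvature at $b$, whereas $H'(b)=0$. So the second part of Theorem~\ref{thm:main} applies to them.

If a scheme is unbeaten for losses with entropies $H_1$ and $H_2$, then $(H_1')^2=c(H_2')^2$ for some $c>0$. The two losses therefore have the same blind spot, so $H_1'$ and $H_2'$ have the same sign. Since $H_1(0)=H_2(0)=0$, we get $H_1=\sqrt c\,H_2$.

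For the third part, the entropies $v-v^2$ and $v-v^3$ define regular losses that are not proportional. So the scheme is beaten for one of them on some distribution. By Claim~\ref{clm:corr}, every sufficiently near-optimal $p$ then has $\corr(f,p)>0$ for some linear head $f$. The test $(f-H(v))H'(v)$ has the required form.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:link}]
Start from a constant in $(0,b)$ if $s=0$, or in $(b,1)$ if $s=1$, and take $f_t=f$ for all $t$. Since $\omega=(H')^2$, equation \eqref{eq:flow} reads $\frac d{dt}H(\gamma_t)=f-H(\gamma_t)$. So $\gamma_t$ stays in a fixed compact interval that avoids $0$, $b$ and $1$, and it converges to $p_{s,f}$ on $X_0$. Letting $\eps\to0$ in Lemma~\ref{lem:track} shows that each $\gamma_T$ is a limit of predictors in $\calP$. Now let $T\to\infty$.
\end{proof}

\section{Proofs from Section~\ref{sec:quant}}
\label{app:quant}

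\subsection{Proof of Theorem~\ref{thm:tabular}}

\begin{proof}
The space $\calW$ contains every function of a single attribute. Let $K=\lceil40d/q\rceil$, so that $K\le q^{j-1}$ and $K\le41jd/n$. Choose distinct $u_1,\dots,u_K\in[q]^{j-1}$ and set $X_k=[q]\times\{u_k\}$. The indicator of $X_k$ is a product of $j-1$ indicators of attribute values, each of which is a probe. Every sign pattern on $X_k$ extends to a $\pm1$-valued function of the first attribute. So the union of the blocks is $(j-1,1)$-addressable, and it has $Kq\ge40d$ points. Lemma~\ref{lem:address} gives the result, since $8(j-1)+4=8j-4$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:srm}}

\begin{proof}
Here $H(v)=v(1-v)$. An \emph{update} replaces $p$ by the projection onto $[0,1]$ of
\[
p+\beta\,(f-H(p))\,H'(p),\qquad f\in\calF,\ \beta\in[0,1].
\]
Since $|H'|\le1$, expanding the square shows that this decreases the expected squared loss by at least $\adv(\LP_{f,\beta})$. Let $\calP$ consist of the predictors obtained from a constant by at most $K=\lceil1/\eps\rceil$ updates. Let $\Reg(p)$ be $\eps$ times the least number of updates that produces $p$.

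The constant $1/2$ has objective $1/4$. So for $\eta<3/4$, an $\eta$-optimal $p$ has $\Reg(p)<1$, and any update of $p$ remains in $\calP$. The update increases $\Reg$ by at most $\eps$. Hence $\Adv_\calD(p)\le\eps+\eta$, and the scheme is not beaten by $2\eps$.

Goldberg and Jerrum \cite{GJ95} show that a concept class with $k$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, has VC dimension at most $2k\log_2(8eDs)$. The condition $p(x)\ge t$ has this form with $k=O(nK)$ and $s,D\le2^{O(K)}$, by considering the three cases of each projection. So $\Pdim(\calP)=O(nK^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logistic}}

We use the duality theorem for best uniform approximation \cite{RS61}. Let $E$ be compact, let $V\subseteq C(E)$ be a finite-dimensional subspace, and let $h\in C(E)$ be at uniform distance $\Delta>0$ from $V$. Then there is a finitely supported signed measure $\nu$ on $E$, of total variation $1$, such that $\int h\,d\nu=\Delta$ and $\int w\,d\nu=0$ for all $w\in V$.

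\begin{proof}
Restricting to a path on which $r$ is nonconstant, we may assume that $\X=[0,1]$. Define the odd function
\[
\psi(z)=80z\,\big(H(\sigma(z))-0.61\big).
\]
Since $H(\sigma(1/2))>0.66$ and $H(\sigma(1))<0.585$, we have $\psi(1/2)>2$ and $\psi(1)<-2$. We will use the fact that a continuous function taking values $\alpha<\alpha'$ on an interval maps some closed subinterval exactly onto $[\alpha,\alpha']$.

We build $w_0,w_1,\ldots\in\calW$ in steps. At step $k$ we have a closed interval $I_\xi$ for each $\xi\in\{\pm1\}^k$, such that
\begin{itemize}
\item $\xi_i\,w_{i-1}\ge1/2$ on $I_\xi$ for $i=1,\dots,k$, and
\item $w_k$ maps $I_\xi$ onto $[-1,1]$.
\end{itemize}
For $k=0$, shift and rescale a nonconstant element of $\calW$ and pass to a subinterval.

Let $E=\bigcup_\xi I_\xi$, and suppose that some $w_{k+1}\in\calW$ is within uniform distance $1$ of $\psi\circ w_k$ on $E$. Each $I_\xi$ has closed subintervals that $w_k$ maps onto $[1/2,1]$ and onto $[-1,-1/2]$. On each of them, $w_{k+1}$ takes a value above $1$ and a value below $-1$. So they have closed subintervals, $I_{(\xi,+1)}$ and $I_{(\xi,-1)}$ respectively, that $w_{k+1}$ maps onto $[-1,1]$. This completes step $k+1$.

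At step $k$, the functions $w_0,\dots,w_{k-1}$ take every strict sign pattern, so they are linearly independent. Since $\dim\calW\le n+1$, the construction must stop. When it does, we have a compact set $E$ and a function $w\in\calW$ such that $|w|\le1$ on $E$, and no element of $\calW$ is within distance $1$ of $\psi\circ w$ on $E$. The distance to a finite-dimensional subspace is attained, so it exceeds $1$. Duality gives a finitely supported $\nu$ of total variation $1$ that annihilates $\calW$ and has $\int\psi\circ w\,d\nu>1$. Since $\int w\,d\nu=0$, this means that
\[
\int w\,H(\sigma(w))\,d\nu>\frac1{80}.
\]

Let $p=\sigma\circ w$. Let $\calD$ have marginal $|\nu|$ and
\[
\E[y|x]=p(x)+\tfrac14\sgn\nu(x).
\]
This lies in $(0,1)$ because $\sigma([-1,1])\subset(1/4,3/4)$. For every $w'\in\calW$ we have $\E[(y-p)w']=\frac14\int w'\,d\nu=0$. So $w$ is a stationary point of the logistic loss, which is strictly convex in the values of $w$ on the support of $\nu$. Hence $p$ is the unique minimizer on the support, and $\eta$-optimal predictors converge to it there as $\eta\to0$.

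Finally, $H'(p)=-w$. For the head $f\equiv0$ we get
\[
\corr(0,p)=\E[w\,H(p)\,(y-p)]>\frac1{320}.
\]
Since $H^2\le(\ln2)^2<1/2$, taking $\beta=1/160$ in \eqref{eq:adv} gives $\adv(\LP_{0,\beta})>1/51200>10^{-5}$. By continuity, the advantage exceeds $10^{-5}$ for every $\eta$-optimal predictor once $\eta$ is small enough.
\end{proof}

\end{document}
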